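\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\,\mathrm d}

\title{Kuhn Convexity Characterizes the Policy Classes\\ That Guarantee Nash Equilibria of Finite Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted stochastic games in which each agent is confined to a class of stationary policies, as happens whenever policies are parameterized. We ask which classes guarantee a Nash equilibrium within the classes. For finite state and action spaces, we show that a compact class does so in all games and for all discount factors, in self-play or against unrestricted agents, if and only if it is \emph{Kuhn-convex}. This means that it is closed under an explicit family of state-dependent mixtures. Among convex classes, the same condition characterizes when first-order equilibria are always Nash equilibria. Kuhn convexity is strictly weaker than the known sufficient condition, statewise convexity, yet it requires one dimension for each state at which the policy can vary. On $n$ states it forces the class to be a product up to error $O(1/\log n)$ outside $\sqrt n$ states, and the order $1/\log n$ is attained. Further, on a nonatomic state space, for any discount factor $\gamma$ and any two compact classes of diameter at least $\Delta$ in mean total variation, we construct a zero-sum game with duality gap at least $\gamma\Delta^2/40$, whatever the number of parameters. On such spaces, with finite actions, a closed class guarantees equilibria of zero-sum games against an unrestricted opponent exactly when it is statewise convex.
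\end{abstract}

\section{Introduction}

In a stochastic game \citep{Shapley}, several agents act on a common state and each maximizes its own discounted reward. If the state and action spaces are finite and all stationary policies are available, a Nash equilibrium exists \citep{Fink}. Policy gradient methods look for it through first-order conditions. They are justified by the gradient domination property of the direct parameterization \citep{Agarwal}, which turns the equilibrium problem into a variational inequality. This approach was developed for zero-sum games by \citet{Daskalakis}, for potential games by \citet{Leonardos}, for general-sum games by \citet{Zhang}, and for general utilities by \citet{Barakat}.

These guarantees use a separate parameter for each state. On a large or continuous state space, agents instead use linear, Gaussian or neural policies whose parameters are shared among states. The natural target is then a profile at which no agent gains by changing its parameters. Two questions come before any algorithm. Does this target exist, and do first-order conditions identify it?

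\citet{Bowling} showed that equilibria within restricted classes may fail to exist, even for convex classes. They proved existence in several special families of games, and in all games if the classes are \emph{statewise convex}, that is, products over states of convex sets. Nonexistence also occurs under imperfect recall \citep{Wichardt}, and \citet{Muller} described the nonconvex occupancy sets caused by partial observation. For one agent, first-order guarantees are known under conditions that tie the class to the particular decision process \citep{Scherrer,Bhandari,Sherman}. \citet{ChenLi} sought a condition on the parameterization alone. They considered general-sum games with continuous states and policies that are concave in their parameters. They stated a gradient domination lemma and an existence theorem for this setting, and built decentralized learning algorithms on the resulting variational inequality.

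In this paper we determine which classes can support such a theory. We are not aware of an earlier condition that is both necessary and sufficient. Our results are the following.
\begin{itemize}
\item[(i)] For finite state and action spaces, we identify an explicit property of a compact class, Kuhn convexity. It is equivalent to existence of equilibria in all zero-sum self-play games, and to existence in all games against unrestricted agents. For convex classes it is also equivalent to sufficiency of first-order conditions. The discount factor ranges over $(0,1)$ here (Theorem~\ref{main}).
\item[(ii)] A Kuhn-convex class has at least one dimension for each state at which it varies, and a Kuhn-convex polytope is statewise convex (Theorem~\ref{dimension}). There are also curved Kuhn-convex classes that couple the states. We find the exact order, $1/\log n$, of the coupling that can persist outside $\sqrt n$ of the $n$ states (Theorem~\ref{product}).
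\item[(iii)] Approximate equilibria do not remove the obstruction. Two classes of fixed positive diameter whose metric entropy is small compared with the number of states have a constant duality gap in some zero-sum game. On a nonatomic state space this applies to all nontrivial compact classes (Theorem~\ref{gap}). On such a space, for closed classes, finite actions and zero-sum games against an unrestricted opponent, statewise convexity is necessary and sufficient (Theorem~\ref{continuum}).
\end{itemize}
In particular, the gradient domination lemma and the existence theorem of \citet{ChenLi} do not hold under their stated assumptions. Their proof takes a ratio of state densities out of an integral whose integrand can change sign. That step is justified when the maximizing policy can be chosen state by state.

Our starting point is the classical fact that a lottery over policies can be replaced by one policy with the same occupancy measure \citep{Kuhn,Puterman}. The new step is to find, up to closure, all policies that arise in this way as the transition law varies. Our curved examples are related to the principle of \citet{Polyak} that small balls have convex images under smooth regular maps.

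Section~2 formulates the problem. Section~3 proves the characterization, and Section~4 describes the classes that satisfy it. Section~5 treats large and continuous state spaces. Section~6 works out an example, and Section~7 concludes. The standard results we use are stated in Appendix~A.

We write $\mathcal P(\cA)$ for the probability vectors on a finite set $\cA$ and $e_a$ for a unit vector. $\TV$ is the total variation distance, that is, half the $L^1$ distance. Logarithms are natural, and $\ell(f)=1/(1+e^{-f})$.

\section{Problem Formulation}

The state space $\cS$ is a Borel subset of a Euclidean space with a probability measure $\nu$. Either $\cS$ has $n$ elements and $\nu$ is uniform, or $\nu$ is nonatomic. Agent $i\in\{1,\dots,N\}$ has an action space $\cA_i$, which is finite or a compact Euclidean set. A policy $\pi_i(a\mid s)$ is a Borel conditional density with respect to counting or Lebesgue measure, and $\pi_i(s)$ is its action distribution at $s$. Agent $i$ is confined to a nonempty class $\Pi_i$ of policies. It is \emph{unrestricted} if $\Pi_i$ contains all policies. A game on these spaces consists of
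\begin{itemize}
\item[(i)] an initial density $\rho$ that is bounded away from zero;
\item[(ii)] a Borel transition density $P(s'\mid s,a_1,\dots,a_N)$;
\item[(iii)] bounded Borel rewards $r_i(s,a_1,\dots,a_N)$;
\item[(iv)] a discount factor $\gamma\in(0,1)$.
\end{itemize}
State densities are taken with respect to $\nu$. In Sections~3, 4 and 6, where $\cS$ is finite, we use probabilities instead. The payoff of agent $i$ is
$J_i(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r_i(s_t,a_t)$.

\begin{definition}
A profile $\pi\in\prod_i\Pi_i$ is an \emph{$\epsilon$-Nash equilibrium} if $J_i(\pi_i',\pi_{-i})\le J_i(\pi)+\epsilon$ for all $i$ and all $\pi_i'\in\Pi_i$. For finite spaces and convex classes, it is an \emph{$\epsilon$-first-order equilibrium} if $\langle\nabla_{\pi_i}J_i(\pi),\pi_i'-\pi_i\rangle\le\epsilon$ for all such $i$ and $\pi_i'$. We omit $\epsilon$ when it is zero.
\end{definition}

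A zero-sum game has two agents, with $r=r_1=-r_2$ and $J=J_1$. Its duality gap is
\[
G=\inf_{\sigma\in\Pi_2}\sup_{\pi\in\Pi_1}J(\pi,\sigma)-\sup_{\pi\in\Pi_1}\inf_{\sigma\in\Pi_2}J(\pi,\sigma).
\]
An $\epsilon$-Nash equilibrium can exist only if $G\le2\epsilon$.

When the other policies are fixed, an agent faces a Markov decision process. We call its triple $(\rho,P,\gamma)$ an \emph{environment}. The discounted state density $d^\pi$ of a policy $\pi$ is the unique integrable solution of the flow equation
\begin{equation}\label{flow}
d^\pi(s')=(1-\gamma)\rho(s')+\gamma\iint\mu^\pi(s,a)P(s'\mid s,a)\dd a\,\nu(\mathrm ds),
\qquad \mu^\pi(s,a)=d^\pi(s)\pi(a\mid s).
\end{equation}
With probabilities in place of densities, the integrals are sums. The payoff is linear in the occupancy measure $\mu^\pi$. Since $d^\pi>0$, the measure $\mu^\pi$ determines $\pi$. We put $\cM(\Pi)=\{\mu^\pi:\pi\in\Pi\}$.

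For two policies $\pi,\pi'$ and weights $\lambda:\cS\to(0,1)$, let
\[
\pi^\lambda(s)=(1-\lambda_s)\pi(s)+\lambda_s\pi'(s).
\]
Given an environment and $\alpha\in(0,1)$, the \emph{Kuhn weights} are
\begin{equation}\label{weights}
\lambda_s=\frac{\alpha\,d^{\pi'}(s)}{(1-\alpha)d^\pi(s)+\alpha\,d^{\pi'}(s)},
\end{equation}
and we call the corresponding $\pi^\lambda$ a \emph{Kuhn mixture}. It satisfies
\begin{equation}\label{kuhn}
\mu^{\pi^\lambda}=(1-\alpha)\mu^\pi+\alpha\mu^{\pi'},
\end{equation}
because the right side solves the flow equation and has conditional action distribution $\pi^\lambda$.

\section{Existence of Nash Equilibrium}

In this section and the next, the state and action spaces are finite, and $\Pi\subseteq\mathcal P(\cA)^{\cS}$ is nonempty and compact. Let $\Pi_s=\{\pi(s):\pi\in\Pi\}$. The following definition makes no reference to a game.

\begin{definition}[Kuhn convexity]
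Given $\pi,\pi'$ and $\lambda\in(0,1)^{\cS}$, put
\[
\beta(s,a)=\frac{\lambda_s\pi'(a\mid s)}{\pi^\lambda(a\mid s)},\qquad
I_s=\Big[\min_a\beta(s,a),\ \max_a\beta(s,a)\Big],
\]
where $a$ ranges over the actions with $\pi^\lambda(a\mid s)>0$. The weights $\lambda$ are \emph{linked} if $\bigcup_sI_s$ is an interval. The class $\Pi$ is \emph{Kuhn-convex} if $\pi^\lambda\in\Pi$ for all $\pi,\pi'\in\Pi$ and all linked $\lambda$.
\end{definition}

One may read $\lambda_s$ as an observer's belief at $s$ that the policy is $\pi'$. Then $I_s$ is the range of beliefs after one action is seen. Since $\lambda_s$ is an average of $\beta(s,\cdot)$, it lies in $I_s$, so constant weights are linked. Hence
\[
\text{statewise convex}\ \Longrightarrow\ \text{Kuhn-convex}\ \Longrightarrow\ \text{convex}.
\]
Section~4 shows that neither implication can be reversed.

\begin{lemma}\label{linked}
Fix $\pi,\pi'$. The Kuhn weights of every environment are linked. Conversely, every linked $\lambda$ is a limit of Kuhn weights.
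\end{lemma}

\begin{proof}
Let $\lambda$ be given by \eqref{weights}, and suppose it is not linked. Then some $t\in(0,1)$ splits $\cS$ into nonempty sets $U$ and $D$, with $I_s$ strictly above $t$ on $U$ and strictly below $t$ on $D$. Define
\[
m(s,a)=(1-t)\alpha\mu^{\pi'}(s,a)-t(1-\alpha)\mu^\pi(s,a).
\]
This equals $\mu^{\pi^\lambda}(s,a)(\beta(s,a)-t)$ if $\pi^\lambda(a\mid s)>0$, and is zero otherwise. So $m\ge0$ on $U\times\cA$ with total mass $m(U)>0$, and $m\le0$ on $D\times\cA$ with total mass $m(D)<0$. By \eqref{flow},
\[
\sum_am(s',a)=(1-\gamma)(\alpha-t)\rho(s')+\gamma\sum_{s,a}m(s,a)P(s'\mid s,a).
\]
If $\alpha\le t$, summing over $s'\in U$ gives $m(U)\le\gamma m(U)$. If $\alpha\ge t$, summing over $s'\in D$ gives $m(D)\ge\gamma m(D)$. Both are impossible.

Conversely, let $\lambda$ be linked. Call distinct states $s,s'$ adjacent if $I_s\cap I_{s'}\ne\emptyset$. This graph is connected. For each edge choose $t_{ss'}=t_{s's}\in I_s\cap I_{s'}\cap(0,1)$. This is possible because two of the intervals that both contain $0$, or both contain $1$, share a segment. Choose a probability vector $q_{ss'}$ on the support of $\pi^\lambda(s)$ with $\sum_aq_{ss'}(a)\beta(s,a)=t_{ss'}$. For small $\varepsilon>0$, set
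\[
P(s'\mid s,a)=\frac{\varepsilon\,q_{ss'}(a)}{\pi^\lambda(a\mid s)}
\]
if $s,s'$ are adjacent and $\pi^\lambda(a\mid s)>0$. All remaining probability stays at $s$. The chains induced by $\pi'$ and $\pi$ satisfy
\[
\lambda_sP^{\pi'}(s'\mid s)=\varepsilon t_{ss'},\qquad(1-\lambda_s)P^\pi(s'\mid s)=\varepsilon(1-t_{ss'})
\]
on every edge. The right sides are positive and symmetric in $s,s'$. Thus both chains are irreducible and reversible. With $\alpha=\frac1n\sum_s\lambda_s$, their stationary distributions are $\lambda/(n\alpha)$ and $(1-\lambda)/(n(1-\alpha))$. As $\gamma\to1$, the vectors $d^{\pi'}$ and $d^\pi$ converge to these distributions, so the weights \eqref{weights} converge to $\lambda$.
\end{proof}

\begin{lemma}[Gradient domination]\label{domination}
Let $\Pi$ be Kuhn-convex, and consider a Markov decision process with $|r|\le1$. Let $M=\max_{\pi,\pi'\in\Pi}\max_sd^{\pi'}(s)/d^\pi(s)$. If $\pi\in\Pi$ satisfies $\langle\nabla J(\pi),\bar\pi-\pi\rangle\le\epsilon$ for all $\bar\pi\in\Pi$, then
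\[
\max_{\pi'\in\Pi}J(\pi')-J(\pi)\le4\sqrt{M\epsilon/(1-\gamma)}.
\]
\end{lemma}

\begin{proof}
Take $\pi'\in\Pi$ with $\omega=J(\pi')-J(\pi)>0$. Write $d=d^\pi$, $d'=d^{\pi'}$ and $u_s=\langle Q^\pi(s,\cdot),\pi'(s)-\pi(s)\rangle$, so that $|u_s|\le2/(1-\gamma)$. By Lemma~\ref{linked}, the Kuhn mixture with parameter $\alpha$ belongs to $\Pi$. Lemma~\ref{tools}(a) therefore gives
\[
\omega=\sum_sd'(s)u_s,\qquad\epsilon\ge\sum_sd(s)\lambda_su_s.
\]
Moreover,
\[
|d(s)\lambda_s-\alpha d'(s)|=\frac{\alpha^2d'(s)\,|d(s)-d'(s)|}{(1-\alpha)d(s)+\alpha d'(s)}\le\alpha^2M|d(s)-d'(s)|.
\]
Hence $\epsilon\ge\alpha\omega-4\alpha^2M/(1-\gamma)$. Taking $\alpha=(1-\gamma)\omega/(8M)\le1/4$ gives $\epsilon\ge(1-\gamma)\omega^2/(16M)$.
\end{proof}

We next construct games without equilibria. Let $L$ be the linear span of $\Pi-\Pi$, and let $L_s$ be the linear span of $\Pi_s-\Pi_s$. Clearly $L\subseteq\bigoplus_sL_s$.

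\begin{lemma}\label{novalue}
Let agent 1 use $\Pi$, and let agent 2 use a compact class $\Sigma$ with $\Pi\subseteq\Sigma\subseteq\mathcal P(\cA)^{\cS}$. There is a zero-sum game with $G>0$ in each of the following cases:
\begin{itemize}
\item[(a)] $\Pi$ is not convex;
\item[(b)] $L\ne\bigoplus_sL_s$;
\item[(c)] $L=\bigoplus_sL_s$, and $\cM(\Pi)$ is not convex in some environment.
\end{itemize}
In cases (a) and (b), the discount factor can be prescribed.
\end{lemma}

\begin{proof}
In all the games below, only agent 1 affects the transitions.

\emph{Cases (a) and (c).} In case (a), take $\rho$ and all transitions uniform, so that $\mu^\pi=\pi/n$. In case (c), take the given environment. By \eqref{kuhn}, there are $\pi^0,\pi^1\in\Pi$ and $\alpha\in(0,1)$ whose Kuhn mixture $\pi^*$ is not in $\Pi$. Choose $\sigma^0$ in the relative interior of $\conv\Pi$, and set
\[
r(s,a,b)=\langle e_a-\pi^*(s),\,e_b-\sigma^0(s)\rangle.
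\]
Then $J(\pi,\sigma)=\langle w^\pi,\sigma-\sigma^0\rangle$, where $w^\pi(s)=d^\pi(s)(\pi(s)-\pi^*(s))$. By \eqref{kuhn},
\[
(1-\alpha)J(\pi^0,\sigma)+\alpha J(\pi^1,\sigma)=J(\pi^*,\sigma)=0.
\]
Thus $\max_{\pi\in\Pi}J(\pi,\sigma)\ge0$ for every $\sigma$.

Now fix $\pi\in\Pi$. The vector $w^\pi$ is nonzero and lies in $L$. In case (a) this holds because $d^\pi$ is constant and $\pi^*\in\conv\Pi$. In case (c) it holds because $w^\pi(s)\in L_s$ for every $s$. Hence $\sigma^0-\eta w^\pi\in\conv\Pi$ for small $\eta>0$. Since $J(\pi,\cdot)$ is affine, $\min_{\sigma\in\Sigma}J(\pi,\sigma)<0$. This minimum is continuous in $\pi$, and compactness gives $G>0$.

\emph{Case (b).} Here $n\ge2$, and some $g=(g(s,a))$ is orthogonal to $L$ but not to $\bigoplus_sL_s$. So $\langle g,\pi\rangle$ is constant on $\Pi$, while for some state $s_0$ the function
\[
x(\pi)=\langle g(s_0,\cdot),\pi(s_0)\rangle
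\]
is not. Rescale $g$, and add constants to $g(s_0,\cdot)$ and to one other row. We may then assume that $x$ has minimum $-1$ and maximum $1$ on $\Pi$, and that $\langle g,\pi\rangle=0$ on $\Pi$.

Let $\rho$ and the transitions from all $s\ne s_0$ be uniform. For small $\varepsilon>0$, put $\kappa=\gamma\varepsilon$ and
\begin{align*}
P(s'\mid s_0,a)&=\tfrac1n+\varepsilon g(s_0,a)\big(\mathbf 1_{\{s'=s_0\}}-\tfrac1n\big),\\
r(s,a,b)&=g(s,a)-\kappa\mathbf 1_{\{s=s_0\}}g(s_0,a)g(s_0,b).
\end{align*}
With $z=d^\pi(s_0)x(\pi)$, equation \eqref{flow} reads $d^\pi(s)=(1-\kappa z)/n+\kappa z\mathbf 1_{\{s=s_0\}}$. Since $\langle g,\pi\rangle=0$, we obtain
\[
J(\pi,\sigma)=\kappa\,d^\pi(s_0)\,x(\pi)\big(x(\pi)-x(\sigma)\big),\qquad\pi\in\Pi.
\]
Against any $\pi$, agent 2 obtains $J=0$ by choosing $\sigma=\pi$. Against any $\sigma$, agent 1 can choose $x(\pi)=\pm1$ with $x(\pi)x(\sigma)\le0$, which gives $J\ge\kappa(1-\gamma)/n$. Thus $G>0$.
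\end{proof}

\begin{theorem}\label{main}
Let the state and action spaces be finite, and let $\Pi$ be a nonempty compact class. The following statements are equivalent, where the discount factor ranges over $(0,1)$.
\begin{itemize}
\item[(i)] $\Pi$ is Kuhn-convex.
\item[(ii)] $\cM(\Pi)$ is convex in every environment.
\item[(iii)] $\Pi$ is convex, and in every Markov decision process each first-order equilibrium in $\Pi$ is optimal in $\Pi$.
\item[(iv)] Every game in which one agent uses $\Pi$ and the others are unrestricted has a Nash equilibrium.
\item[(v)] Every zero-sum game in which both agents use $\Pi$ has a Nash equilibrium.
\end{itemize}
Moreover, every $N$-agent general-sum game with compact Kuhn-convex classes $\Pi_1,\dots,\Pi_N$ has a Nash equilibrium, and its Nash equilibria are exactly its first-order equilibria.
\end{theorem}

\begin{proof}
By Lemma~\ref{linked} and \eqref{kuhn}, (i) implies (ii). If (ii) holds, then $\Pi$ contains all Kuhn mixtures of its members, since $\mu^\pi$ determines $\pi$. As $\Pi$ is closed, Lemma~\ref{linked} gives (i).

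Lemma~\ref{domination} shows that (i) implies (iii). Suppose that $\Pi$ is convex and (ii) fails. Choose $y\in\conv\cM(\Pi)\setminus\cM(\Pi)$, a nearest point $\mu^\pi\in\cM(\Pi)$, and the reward $r=y-\mu^\pi$. For $\bar\pi\in\Pi$, the function $t\mapsto\|y-\mu^{\pi+t(\bar\pi-\pi)}\|_2^2$ on $[0,1]$ is minimal at $0$. Differentiating gives $\langle\nabla J(\pi),\bar\pi-\pi\rangle\le0$. But $\langle r,y\rangle>\langle r,\mu^\pi\rangle$ and $y\in\conv\cM(\Pi)$, so $\pi$ is not optimal in $\Pi$. Hence (iii) implies (ii).

Suppose that all the classes $\Pi_i$ are compact and Kuhn-convex. A first-order equilibrium exists by Lemma~\ref{tools}(b). Applying Lemma~\ref{domination} to each agent shows that every first-order equilibrium is a Nash equilibrium. The converse holds by convexity of the classes. This proves the last assertion, and shows that (i) implies (iv) and (v).

Finally, if (ii) fails, then case (b) or (c) of Lemma~\ref{novalue} applies. Taking $\Sigma=\mathcal P(\cA)^{\cS}$ refutes (iv), and taking $\Sigma=\Pi$ refutes (v).
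\end{proof}

\begin{remark}
The gap $G$ is continuous in the data of the game. So a class that is not Kuhn-convex fails on an open set of zero-sum games. For Kuhn-convex classes, Lemma~\ref{domination} holds with $M\le1/((1-\gamma)\min_s\rho(s))$. By Jensen's inequality, any policy sequence whose weighted average first-order gap tends to zero is then a weighted asymptotic Nash equilibrium in the sense of \citet{ChenLi}.
\end{remark}

\section{Structure of Kuhn-Convex Classes}

\subsection{Parameter Sharing and Polyhedral Classes}

\begin{theorem}\label{dimension}
\textup{(a)} Fix $\gamma\in(0,1)$. Suppose that every zero-sum game with discount factor $\gamma$ in which both agents use $\Pi$ has a Nash equilibrium. Then $\Pi$ is convex and $\dim\Pi=\sum_s\dim\Pi_s$. If $\Pi$ is a Lipschitz image of a subset of $\mathbb R^m$, then $m$ is at least the number of states at which $\Pi_s$ is not a single point.

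\textup{(b)} A polytope is Kuhn-convex if and only if it is statewise convex.
\end{theorem}

\begin{proof}
Part (a) follows from cases (a) and (b) of Lemma~\ref{novalue}, since Lipschitz maps do not increase Hausdorff dimension.

For (b), let $[\pi,\pi']$ be an edge of a Kuhn-convex polytope, with $\pi(s)\ne\pi'(s)$. Take $\lambda_s=\frac12\pm\eta$ and all other weights equal to $\frac12$. For small $\eta>0$ all the intervals contain $\frac12$, so both mixtures belong to $\Pi$. Their average is the midpoint of the edge, so both lie on the edge. They differ only at $s$. Thus each edge changes the policy at exactly one state.

Let a vertex maximize $\sum_s\langle g(s,\cdot),\pi(s)\rangle$ over $\Pi$. No edge at this vertex increases the sum, and hence none increases any single term. The vertex therefore maximizes every term. So $\Pi$ and $\prod_s\Pi_s$ have the same support function, and they are equal. The converse was noted in Section~3.
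\end{proof}

Curvature, however, allows the states to be coupled.

\begin{proposition}\label{ball}
Let $\cA=\{0,1\}$, and write $x_s=\pi(1\mid s)-\frac12$. If $1<p\le2$ and $0<R\le(p-1)/(24n^{1-1/p})$, then the class $\{\|x\|_p\le R\}$ is Kuhn-convex.
\end{proposition}

\begin{proof}
Let $x,x'$ belong to the class, put $v=x'-x$, and let $\lambda_s=\ell(f_s)$ be linked. The interval $\ell^{-1}(I_s)$ contains $f_s$ and has length
\[
|\ell^{-1}(\tfrac12+x_s')-\ell^{-1}(\tfrac12+x_s)|\le6|v_s|.
\]
These intervals have a connected union. So any two of the $f_s$ differ by at most $h=6n^{1-1/p}\|v\|_p\le1$.

Let $\alpha$ be one of the weights, and put $q=\alpha(1-\alpha)$. Since $|\ell''|\le\ell'$, we have $|\lambda_s-\alpha|\le q(e^h-1)\le2qh$ for all $s$. Thus the mixture is within $12qn^{1-1/p}\|v\|_p^2$ of $x+\alpha v$ in the $p$-norm. By Lemma~\ref{tools}(c),
\[
\|x+\alpha v\|_p\le\sqrt{R^2-(p-1)q\|v\|_p^2}\le R-\frac{(p-1)q\|v\|_p^2}{2R}.
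\]
The bound on $R$ now shows that the mixture has norm at most $R$.
\end{proof}

\subsection{Distance from a Product Class}

\begin{theorem}\label{product}
There is an absolute constant $C$ with the following property. For every compact Kuhn-convex class $\Pi$ on $n\ge2$ states, there is a set $B$ of at most $\sqrt n$ states such that
\[
\min_{\pi\in\Pi}\ \max_{s\notin B}\ \TV(\pi(s),\pi^*(s))\le\frac C{\log n}\qquad\text{for all }\pi^*\in\prod_s\Pi_s.
\]
Conversely, for $n\ge3$ there are a compact Kuhn-convex class $\Pi$ and a policy $\pi^*\in\prod_s\Pi_s$ such that every $\pi\in\Pi$ has $\TV(\pi(s),\pi^*(s))\ge1/(132\log n)$ at all but five states.
\end{theorem}

\begin{proof}
For two policies, let $\tau_s=\TV(\pi(s),\pi'(s))$ and $D_T(\pi,\pi')=\sum_{s\in T}\tau_s$. Let $W(T)$ be the maximum of $D_T$ on $\Pi\times\Pi$. Write weights as $\lambda_s=\ell(f_s)$, and call $[f_s-\tau_s,f_s+\tau_s]$ the \emph{segment} of $s$. At $s$, the mixture has distance $\lambda_s\tau_s$ from $\pi$ and $(1-\lambda_s)\tau_s$ from $\pi'$.

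Since $\tau_s=\sum_a(\pi(a\mid s)-\pi'(a\mid s))_+$, some action has $\pi'(a\mid s)/\pi(a\mid s)\le1-\tau_s\le e^{-\tau_s}$. The same holds with $\pi$ and $\pi'$ exchanged. So $I_s$ contains the image under $\ell$ of the segment of $s$. Consequently, \emph{the weights are linked whenever the union of the segments is an interval.}

\emph{Step 1: growth of $W$.} Let $T$ be the disjoint union of $T_1$ and $T_2$, and let $\pi,\pi'\in\Pi$. Lay the segments of $T_1$ end to end leftward from $0$, and those of $T_2$ rightward from $0$. Put $f_s=0$ outside $T$. The mixture belongs to $\Pi$. Since $\ell$ is convex on $(-\infty,0]$ and $1-\ell(f)=\ell(-f)$, Jensen's inequality on each segment gives
\[
D_{T_1}(\pi^\lambda,\pi)\le\psi\big(D_{T_1}(\pi,\pi')\big),\qquad
D_{T_2}(\pi^\lambda,\pi')\le\psi\big(D_{T_2}(\pi,\pi')\big),
\]
where
\[
\psi(u)=\tfrac12\int_{-2u}^0\ell(f)\dd f=\tfrac12(u-\log\cosh u).
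\]
The function $\psi$ is increasing and concave, so the two errors sum to at most $2\psi(W(T)/2)$.

Let the pair $\pi_j,\pi_j'$ attain $W(T_j)$ for $j=1,2$. Apply this construction to $(\pi_1,\pi_2)$ and to $(\pi_1',\pi_2')$. Comparing the two mixtures gives $W(T)\ge W(T_1)+W(T_2)-4\psi(W(T)/2)$, that is,
\begin{equation}\label{growth}
W(T)\ge\tfrac12\big(W(T_1)+W(T_2)\big)+\log\cosh\big(W(T)/2\big).
\end{equation}

\emph{Step 2: choice of $B$.} By enlarging $C$, we may assume that $n$ exceeds an absolute constant. Put $\eta=100/\log n$, and call $s$ \emph{wide} if $W(\{s\})>\eta$. If there are at most $\sqrt n$ wide states, let $B$ consist of them. Any $\pi\in\Pi$ then gives the required bound.

Otherwise, let $B$ consist of $2^k$ wide states, where $k=\lfloor\log_2\sqrt n\rfloor$. Let $w_j$ be the minimum of $W(T)$ over sets $T\subseteq B$ of size $2^j$. By \eqref{growth},
\[
w_0>\eta,\qquad w_{j+1}\ge w_j+\log\cosh(w_j/2)\ge w_j+\tfrac1{10}\min\{w_j^2,w_j\}.
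\]
While $w_j\le1$, the quantity $1/w_j$ decreases by at least $1/11$ at each step. So $w_j\ge1$ after $\lceil11/\eta\rceil$ steps, and from then on $w_j$ grows by a factor of at least $1.1$. With $H=2\log n$ and $n$ large,
\[
W(B)\ge1.1^{\,0.6\log n-2}\ge10H.
\]

\emph{Step 3: splicing outside $B$.} Let $\pi,\pi'\in\Pi$ and $U\subseteq\cS\setminus B$. We claim that some member of $\Pi$ is within $2e^{-H}$ of $\pi'$ at every state of $U$, and within $2e^{-H}$ of $\pi$ at every other state outside $B$.

Suppose first that $D_B(\pi,\pi')\ge H$. Lay the segments of $B$ rightward from $-H$, so that they cover $[-H,H]$. Put $f_s=H$ on $U$ and $f_s=-H$ at the remaining states. This gives the claim with error $e^{-H}$.

Suppose next that $D_B(\pi,\pi')<H$. Choose $\pi^\circ\in\Pi$ with $D_B(\pi,\pi^\circ)\ge5H$. Mix $\pi$ with $\pi^\circ$, laying the segments of $B$ rightward from $-H$ and putting $f_s=-H$ outside $B$. The result $\tilde\pi\in\Pi$ is within $e^{-H}$ of $\pi$ outside $B$. The segments of $B$ with negative midpoints lie in $[-H,1]$. They therefore account for at most $(H+1)/2\le H$ of $D_B(\pi,\pi^\circ)$. All other states of $B$ have weight at least $\frac12$. Hence $D_B(\tilde\pi,\pi)\ge2H$, and so $D_B(\tilde\pi,\pi')\ge H$. The first case, applied to $\tilde\pi$ and $\pi'$, proves the claim.

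Given $\pi^*\in\prod_s\Pi_s$, treat the states $s\notin B$ one at a time. At each step, splice into the current policy a member of $\Pi$ that agrees with $\pi^*$ at $s$, using $U=\{s\}$. The final error at each state outside $B$ is at most $2ne^{-H}=2/n$. This proves the upper bound.

\emph{Step 4: sharpness.} Use Proposition~\ref{ball} with $p=1+1/\log n$ and $R=1/(66\log n)$. This is allowed because $n^{1-1/p}\le e$. The policy with $x_s^*=R$ for all $s$ belongs to $\prod_s\Pi_s$. Every member of the class has $\|x\|_1\le eR$, so at most five of its coordinates are at least $R/2$.
\end{proof}

\section{Large and Continuous State Spaces}

We return to the general model of Section~2 and measure the distance between policies by
\[
\dist(\pi,\pi')=\int\TV(\pi(s),\pi'(s))\,\nu(\mathrm ds).
\]
Policies at distance zero are identified. If $\Theta\subset\mathbb R^m$ is compact and $\theta\mapsto\pi_\theta(s)$ is continuous in total variation for every $s$, then $\{\pi_\theta\}$ is compact by dominated convergence. This covers the parameterizations of \citet{ChenLi}, whose score functions are bounded.

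\subsection{Approximate Equilibria}

\begin{theorem}\label{gap}
Let $\gamma\in(0,1)$, and let $\Pi_1,\Pi_2$ be compact classes, each of diameter at least $\Delta>0$. There is a zero-sum game with discount factor $\gamma$, $|r|\le1$, $\rho\equiv1$ and $\frac34\le P\le\frac54$ for which the following holds.
\begin{itemize}
\item[(a)] If $\nu$ is nonatomic, then $G\ge\gamma\Delta^2/40$.
\item[(b)] If $\cS$ has $n$ elements and the two classes have $\eta$-nets with $K$ elements in total, then
\[
G\ge\frac{\gamma\Delta^2}{36}-3\eta-3\sqrt{\frac{\log(2K)}n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Label the agents so that their diameters satisfy $\Delta_1\le\Delta_2$. Choose $\pi_i^\pm\in\Pi_i$ at distance $\Delta_i$, and put
\[
\phi_i(s,a)=\operatorname{sign}\big(\pi_i^+(a\mid s)-\pi_i^-(a\mid s)\big)-c_i,\qquad
\phi_i^\pi(s)=\int\phi_i(s,a)\pi(a\mid s)\dd a.
\]
The function $\pi\mapsto\int\phi_i^\pi\dd\nu$ has oscillation exactly $2\Delta_i$ on $\Pi_i$. Choose $c_i\in[-1,1]$ so that its extreme values are $\pm\Delta_i$. Then $|\phi_i|\le2$.

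Suppose that $\chi:\cS\to\{-1,0,1\}$ and $\delta>0$ satisfy
\begin{equation}\label{discrepancy}
\int\chi\dd\nu=0,\qquad\nu\{\chi=0\}\le\delta,\qquad
\Big|\int\chi\phi_i^\pi\dd\nu\Big|\le\delta\quad(\pi\in\Pi_i,\ i=1,2).
\end{equation}
Define the game by
\[
P(s'\mid s,a,b)=1+\tfrac18\phi_1(s,a)\chi(s'),\qquad
r(s,a,b)=\tfrac14\chi(s)\big(\phi_1(s,a)-\phi_2(s,b)\big).
\]
For a profile $(\pi,\sigma)$, write
\[
x=\int\phi_1^\pi\dd\nu,\qquad y=\int\phi_2^\sigma\dd\nu,\qquad z=\int d^\pi\phi_1^\pi\dd\nu,\qquad\kappa=\gamma/8.
\]
Then $|z|\le2$, and \eqref{flow} gives $d^\pi=1+\kappa z\chi$. Hence $z=x+\kappa z\int\chi\phi_1^\pi\dd\nu$. The last integral has absolute value at most $1$, because the constant $c_1$ contributes nothing to it. So $z$ has the sign of $x$, and $|z|\ge\frac89|x|$. Expanding $4J=\int(1+\kappa z\chi)\chi(\phi_1^\pi-\phi_2^\sigma)\dd\nu$ and using \eqref{discrepancy} gives
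\[
|4J(\pi,\sigma)-\kappa z(x-y)|\le3\delta.
\]
Against any $\pi$, agent 2 can choose $y=\pm\Delta_2$ with $xy\ge0$, and then $z(x-y)\le0$. Against any $\sigma$, agent 1 can choose $x=\pm\Delta_1$ with $xy\le0$, and then $\kappa z(x-y)\ge\gamma\Delta^2/9$. Therefore
\begin{equation}\label{gapbound}
G\ge\gamma\Delta^2/36-3\delta/2.
\end{equation}

It remains to choose $\chi$. Take $\eta$-nets of the two classes. Replacing a policy by a nearby net point changes the last integral in \eqref{discrepancy} by at most $2\eta$.

In case (a), Lemma~\ref{tools}(d) gives a function $\chi$ with values $\pm1$ that is orthogonal to $1$ and to the functions $\phi_i^\pi$ of all net points. Thus \eqref{discrepancy} holds with $\delta=2\eta$, and $\eta$ can be arbitrarily small.

In case (b), group the states in pairs. Give the two states of each pair opposite random signs, independently across pairs, and put $\chi=0$ at the unpaired state if there is one. For each net point, $\int\chi\phi_i^\pi\dd\nu$ is a sum of at most $n/2$ independent signs with coefficients of size at most $2/n$. By Lemma~\ref{tools}(e), some choice of signs gives \eqref{discrepancy} with $\delta=2\eta+2\sqrt{\log(2K)/n}$. Both bounds now follow from \eqref{gapbound}.
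\end{proof}

\begin{remark}
The game in Theorem~\ref{gap} depends on the classes, but the bound in (a) does not depend on their number of parameters. For fixed $\gamma$ and $\Delta$, part (b) shows that a small gap in all games requires metric entropy of order $n$. Poor exploration plays no role, since all ratios $d^{\pi'}/d^\pi$ in these games are at most $5/3$. Adding agents who affect nothing gives games with any $N\ge2$ and no $\epsilon$-Nash equilibrium for $\epsilon<G/2$.
\end{remark}

\subsection{Characterization on a Nonatomic State Space}

With a continuum of states, general-sum games can lack stationary equilibria even if all agents are unrestricted \citep{Levy}, and existence theorems such as that of \citet{HeSun} impose further conditions. We therefore consider zero-sum games.

\begin{theorem}\label{continuum}
Let $\nu$ be nonatomic, let $\cA$ be finite, and fix $\gamma\in(0,1)$. Let $\Pi$ be a nonempty closed class. Consider all zero-sum games with discount factor $\gamma$ in which agent 1 uses $\Pi$ and agent 2 is unrestricted with finitely many actions. The following are equivalent.
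\begin{itemize}
\item[(i)] Every such game has a Nash equilibrium.
\item[(ii)] Every such game has $G=0$.
\item[(iii)] $\Pi=\{\pi:\pi(s)\in F(s)\ \text{a.e.}\}$ for a measurable correspondence $F$ with nonempty compact convex values in $\mathcal P(\cA)$.
\end{itemize}
\end{theorem}

\begin{proof}
That (iii) implies (i) is the argument of \citet{Shapley}. Map a bounded Borel function $V$ to the function whose value at $s$ is the value of the bilinear game $r+\gamma PV$ on $F(s)\times\mathcal P(\cA_2)$. This map is a contraction. By the measurable maximum theorem \citep[Theorem 18.19]{Aliprantis}, it preserves measurability, and saddle points at its fixed point can be selected measurably. They form an equilibrium. Clearly (i) implies (ii).

Assume (ii). Fix an environment controlled by agent 1, and let $\pi^*$ be a Kuhn mixture of two members of $\Pi$. Give agent 2 the actions $b\in\{-1,1\}^{\cA}$, and set $r(s,a,b)=\frac12\langle e_a-\pi^*(s),b\rangle$. As in Lemma~\ref{novalue}, equation \eqref{kuhn} gives $\sup_{\pi\in\Pi}J(\pi,\sigma)\ge0$ for every $\sigma$. On the other hand,
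\[
\inf_\sigma J(\pi,\sigma)=-\int d^\pi(s)\TV(\pi(s),\pi^*(s))\,\nu(\mathrm ds)\le-(1-\gamma)(\inf\rho)\dist(\pi,\pi^*).
\]
Since $G=0$ and $\Pi$ is closed, $\pi^*\in\Pi$. Taking transitions that do not depend on the action shows that $\Pi$ is convex.

Next let $\pi,\pi'\in\Pi$ be distinct, and let $U$ be a Borel set with $0<\nu(U)<1$. We show that $\hat\pi=\mathbf 1_U\pi'+\mathbf 1_{\cS\setminus U}\pi$ belongs to $\Pi$. There are actions $a^\pm$, a number $c>1$ and a set $E$ of positive measure on which
\[
\pi'(a^+\mid s)>c\,\pi(a^+\mid s),\qquad\pi(a^-\mid s)>c\,\pi'(a^-\mid s).
\]
For $k\ge1$, choose disjoint subsets $E_0,E_1^\pm,\dots,E_k^\pm$ of $E$, each of positive measure. Let their total measure be less than $\min\{1/k,\nu(U),1-\nu(U)\}$. Let $E_{k+1}^+$ and $E_{k+1}^-$ be the remaining parts of $U$ and of its complement.

Define the transitions as follows, where moving to a set means sampling from $\nu$ conditioned on it. For $j\le k$, action $a^\pm$ at a state of $E_j^\pm$ moves to $E_{j+1}^\pm$. All other state-action pairs move to $E_0$. Let $\rho_0$ start in $E_1^+$ or $E_1^-$ with equal probabilities. Under $\rho_0$, the set $E_{k+1}^\pm$ is reached only by playing $a^\pm$ in the first $k$ stages. Hence
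\[
d^{\pi'}>c^kd^\pi\ \text{ on }E_{k+1}^+,\qquad d^\pi>c^kd^{\pi'}\ \text{ on }E_{k+1}^-.
\]
Take the Kuhn mixtures with $\alpha=\frac12$ and initial density $(1-\eta)\rho_0+\eta$. They belong to $\Pi$, and the discounted densities are affine in $\eta$. Letting $\eta\to0$ gives $\dist(\hat\pi,\Pi)\le1/k+1/(1+c^k)$. Letting $k\to\infty$ gives $\hat\pi\in\Pi$.

By Lemma~\ref{tools}(f), $\Pi$ is the set of selections of $F(s)=\operatorname{cl}\{\pi_j(s):j\ge1\}$ for some $\pi_j\in\Pi$. All midpoints $(\pi_j+\pi_l)/2$ belong to $\Pi$, so $F(s)$ is convex almost everywhere. Redefining $F$ on a null set proves (iii).
\end{proof}

\section{Numerical Example}

Take two states, uniform $\rho$, actions $a,b\in\{-1,1\}$ and $\gamma=0.9$. Define a zero-sum game by
\[
P(1\mid1,a,b)=\tfrac12+\tfrac a4,\quad P(1\mid2,a,b)=\tfrac12,\quad
r(1,a,b)=a-0.45\,ab,\quad r(2,a,b)=-a.
\]
Agent $i$ has one parameter $\theta_i\in[-\frac12,\frac12]$ and plays action $1$ with probability $(1+\theta_i)/2$ in both states. The parameterization is affine, its score is bounded and Lipschitz, and both states have positive discounted probability. So the assumptions of the existence theorem of \citet{ChenLi} hold.

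The flow equation gives $d(1)=2/(4-0.9\,\theta_1)$, and therefore
\[
J(\theta_1,\theta_2)=\frac{0.9\,\theta_1(\theta_1-\theta_2)}{4-0.9\,\theta_1}.
\]
Agent 2 obtains $J=0$ by copying $\theta_1$. Agent 1 obtains $J\ge0.225/4.45>0.05$ by choosing $\theta_1=\pm\frac12$ with $\theta_1\theta_2\le0$. Thus there is no $0.025$-Nash equilibrium, although $(0,0)$ is a first-order equilibrium.

Now give each agent separate parameters $\theta(1),\theta(2)$ for the two states, and compare three constraints. The square $\|\theta\|_\infty\le0.05$ is statewise convex, so it guarantees an equilibrium in every game. The disc $\|\theta\|_2\le0.05$ couples the states but gives the same guarantee, by Proposition~\ref{ball} with $p=2$ and $R=0.025$. The diamond $\|\theta\|_1\le0.05$ does not, by Theorems~\ref{main} and~\ref{dimension}(b), and neither does any smaller diamond.

\section{Conclusion}

For finite stochastic games, Kuhn convexity characterizes the compact policy classes that guarantee equilibria in self-play or against unrestricted agents. Among convex classes, it also characterizes when the equilibrium problem always reduces to a variational inequality. These classes can couple states, but they cannot use fewer dimensions than the product of their projections. On a nonatomic state space, no two nontrivial compact parameterizations guarantee approximate equilibria of arbitrary accuracy. A theory of equilibrium learning with such parameterizations must therefore place assumptions on the game as well as on the classes.

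Two questions remain open. One is to find an explicit criterion on finite state spaces for a single fixed discount factor. The other is to characterize tuples of different classes, where an opponent may be too restricted to exploit a failure of Kuhn convexity.

\appendix
\section*{Appendix A\quad Supplementary Lemmas}

\begin{lemma}\label{tools}
The following results are known.
\begin{itemize}
\item[(a)] \textup{\citep{Kakade,Agarwal}} In a finite Markov decision process, let $Q^\pi(s,a)=\mathbb E^\pi[\sum_t\gamma^tr(s_t,a_t)\mid s_0=s,a_0=a]$ and $u_s=\langle Q^\pi(s,\cdot),\pi'(s)-\pi(s)\rangle$. Then
\[
J(\pi')-J(\pi)=\sum_sd^{\pi'}(s)u_s,\qquad\langle\nabla J(\pi),\pi'-\pi\rangle=\sum_sd^\pi(s)u_s.
\]
\item[(b)] \textup{\citep{Hartman}} If $X\subset\mathbb R^m$ is nonempty, compact and convex and $\Phi:X\to\mathbb R^m$ is continuous, then some $x\in X$ satisfies $\langle\Phi(x),x'-x\rangle\le0$ for all $x'\in X$.
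\item[(c)] \textup{\citep{Ball}} For $1<p\le2$ and $\alpha\in[0,1]$,
\[
\|(1-\alpha)x+\alpha x'\|_p^2\le(1-\alpha)\|x\|_p^2+\alpha\|x'\|_p^2-(p-1)\alpha(1-\alpha)\|x-x'\|_p^2.
\]
(The cited case $\alpha=\frac12$ shows that $t\mapsto\|x+tv\|_p^2-(p-1)t^2\|v\|_p^2$ is convex, which gives all $\alpha$.)
\item[(d)] \textup{(Lyapunov's convexity theorem; see \citealp{Aliprantis})} If $\nu$ is nonatomic and $g_1,\dots,g_K$ are integrable, then some measurable $\chi$ with values $\pm1$ has $\int\chi g_j\dd\nu=0$ for all $j$.
\item[(e)] \textup{\citep{Massart}} If $\xi$ is a vector of independent uniform signs and $v_1,\dots,v_K$ have Euclidean norm at most $R$, then $\mathbb E\max_j|\langle\xi,v_j\rangle|\le R\sqrt{2\log(2K)}$.
\item[(f)] \textup{\citep{Hiai}} Let $X\subseteq L^1(\nu;\mathbb R^m)$ be nonempty and closed. Suppose that $\mathbf 1_Ug+\mathbf 1_{\cS\setminus U}g'\in X$ for all $g,g'\in X$ and all measurable $U$. Then there are $g_j\in X$ such that $X$ is the set of integrable selections of the measurable correspondence $F(s)=\operatorname{cl}\{g_j(s):j\ge1\}$.
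\end{itemize}
\end{lemma}

\end{document}
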